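# Negative curvature directions from four conjugate gradient iterates

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the standard or planar Conjugate Gradient (CG) method on a symmetric indefinite system, in exact arithmetic. We ask how many iterates must be combined, with coefficients summing to zero, to obtain a direction whose curvature is a fixed fraction of the leftmost Ritz value. The answer is four. Whenever that Ritz value is negative, some combination of four iterates attains 1/72 of it and some combination of six attains 1/8, whatever the dimension and the conditioning. Three iterates, which is what one planar step provides, guarantee no positive fraction, even for $4\times4$ matrices. With $m\ge4$ iterates, the worst case relative loss lies between $1/(5m)$ and $450/m$. The iterates are selected a posteriori.

The proofs rest on two estimates with best possible constants, valid when CG does not break down. One localizes the negative curvature between neighbouring negative pivots. The other expresses the leftmost Ritz value, up to a factor 8, in terms of the CG scalars. Under the same assumption, we extend Yuan's theorem on the truncated CG step to indefinite trust region subproblems.

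**Keywords** Conjugate gradient method · Negative curvature directions · Planar methods · Hardy inequality · Trust region subproblem

## 1 Introduction

In this paper we study how much information on negative curvature is carried by a few iterates of the CG method. The motivation comes from truncated Newton methods for minimizing a smooth function $f$. There, CG is applied at the outer iterate $x_j$ to the system $As=b$, with $A=\nabla^2f(x_j)$ and $b=-\nabla f(x_j)$.

We recall that the curvature of a vector $d\neq0$ is $\rho(d)=d^TAd/\|d\|^2$. Following Moré and Sorensen [16], linesearch methods obtain convergence to second order critical points from bounded negative curvature directions $d^j$ such that

$$(d^j)^T\nabla^2f(x_j)d^j\to0\quad\text{implies}\quad\min\big[0,\lambda^{\min}(\nabla^2f(x_j))\big]\to0. \tag{1.1}$$

For unit vectors, it suffices that $\rho(d^j)$ be a fixed fraction of the smallest eigenvalue. After $h$ inner steps, the least curvature in the Krylov subspace is the leftmost Ritz value $\lambda^{\min}(T_h)$, where $T_h$ is the Lanczos matrix. The Ritz vector involves all the Lanczos vectors, which must be stored [14], regenerated [9] or compressed [2].

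Fasano and Roma [7] proposed a much cheaper direction. Their planar CG algorithm FLR [5] yields a factorization $T_h=LBL^T$, with diagonal blocks of order one or two in $B$. A single block gives a direction such that

$$\rho(d)\le\lambda^{\min}(T_h)/\kappa(L)^2 . \tag{1.2}$$

Related constructions are in [4, 6], and MINRES is used to detect negative curvature in [13]. The factor $\kappa(L)^2$ depends on the problem and can be very large: Table 3 of [7] implies values above $10^{8}$.

Guarantees free of this factor are known when the matrix is shifted. Building on [1], Royer, O'Neill and Wright [19] apply CG to $A+2\epsilon I$. If convergence is too slow, they find a difference of two iterates with curvature below $-\epsilon$. Here the level $\epsilon$ is fixed in advance and is not tied to the actual leftmost eigenvalue.

The directions of [7] and [13], and the differences used in [19], are all combinations of at most three CG iterates. This suggests a question: *how many iterates of the unshifted method are needed to replace $\kappa(L)^2$ in (1.2) by an absolute constant?* Let $c_m$ be the fraction of a negative $\lambda^{\min}(T_h)$ which can always be attained with $m$ iterates (Definition 2.1). We prove that

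$$c_3=0,\qquad c_4\ge\frac1{72},\qquad c_6\ge\frac18,\qquad 1-\frac{450}{m}\le c_m\le1-\frac1{5m}\quad(m\ge4). \tag{1.3}$$

Thus a planar step falls short by exactly one iterate, provided the iterates need not be consecutive.

To prove (1.3) we use the classical interpretation of a tridiagonal matrix as a string of point masses [11]. A negative pivot becomes a segment of negative length. When all lengths are positive, the smallest eigenvalue is given, up to a factor 4, by Muckenhoupt's criterion for the Hardy inequality [15, 17]. For a related continuous model with mixed signs, Kostenko and Malamud [12, Proposition 2.8] give a sufficient condition for lower semiboundedness, which is necessary under further restrictions. We obtain a two-sided criterion for arbitrary signs, with best possible constants. To our knowledge, this criterion and the localization theorem behind it are new.

The paper is organized as follows. In Sect. 2 we define $c_m$, prove that $c_3=0$ and introduce the string representation. In Sect. 3 we prove the localization theorem. In Sect. 4 we construct the directions and complete the proof of (1.3). Section 5 treats the trust region subproblem, and Sect. 6 contains concluding remarks.

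As regards notation, $\|\cdot\|$ is the 2-norm, $\kappa(\cdot)$ the condition number and $\lambda^{\min}(\cdot)$ the smallest eigenvalue. We write $x_+=\max\{x,0\}$, $\mathcal K_h=\mathrm{span}\{b,Ab,\dots,A^{h-1}b\}$ and $\varphi(s)=\frac12s^TAs-b^Ts$. Exact arithmetic is assumed throughout.

## 2 Conjugate gradient iterates and curvature

Let $A\in\mathbb R^{n\times n}$ be symmetric, let $b\ne0$, and let $\dim\mathcal K_h=h$. Let $V_h=(v_1\ \cdots\ v_h)$ contain the Lanczos vectors, so that $T_h=V_h^TAV_h$ is tridiagonal. We always assume that

$$\mu:=-\lambda^{\min}(T_h)=-\min_{0\neq d\in\mathcal K_h}\rho(d)>0 .$$

The CG method [10] starts from $s_1=0$, $r_1=p_1=b$ and computes

$$s_{i+1}=s_i+a_ip_i,\qquad r_{i+1}=b-As_{i+1},\qquad p_{i+1}=r_{i+1}+\frac{\|r_{i+1}\|^2}{\|r_i\|^2}p_i, \tag{2.1}$$

where $a_i=\|r_i\|^2/p_i^TAp_i$. The numbers $1/a_i$ are the pivots of $T_h$. We say that there is *no breakdown* if $p_i^TAp_i\ne0$ for $i\le h$, or equivalently if $T_1,\dots,T_h$ are nonsingular.

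### 2.1 The order of a direction

If there is no breakdown, every $d=V_hy$ can be written uniquely as

$$d=\sum_{i=1}^{h+1}\gamma_is_i,\qquad\sum_{i=1}^{h+1}\gamma_i=0 . \tag{2.2}$$

We count the nonzero coefficients, including that of the starting point $s_1$. We have $Ad=-\sum\gamma_ir_i$, where $r_i$ is a nonzero multiple of $v_i$ for $i\le h$ and $r_{h+1}\perp\mathcal K_h$. Hence, for $i\le h$, $\gamma_i\ne0$ if and only if $(T_hy)_i\neq0$. Moreover, $\gamma_{h+1}\ne0$ if and only if $y_h\ne0$. This leads to a definition which also covers breakdowns.

**Definition 2.1** The *order* of $d=V_hy$ is the number of nonzero entries of $(T_hy,\,y_h)\in\mathbb R^{h+1}$. For $m\ge2$, $c_m$ is the largest $c$ such that, for all $n,A,b,h$ with $\mu>0$, some nonzero $d\in\mathcal K_h$ of order at most $m$ satisfies $\rho(d)\le-c\mu$.

If $p_k^TAp_k=0$ for some $k<h$, then $Ap_k$ is parallel to $v_{k+1}$; it is the "dummy residual" of [7]. The direction $p_k$ then takes the place of the missing iterate $s_{k+1}$, as a point at infinity.

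**Lemma 2.2** *To prove $c_m\ge c$, it suffices to consider problems with no breakdown.*

*Proof* The matrix $A+\tau I$ has the same Lanczos vectors as $A$, and it gives no breakdown for all small $\tau\ne0$. Take unit directions of order at most $m$ for these matrices, and pass to a convergent subsequence as $\tau\to0$. The curvature bound passes to the limit, and the number of nonzero entries cannot increase. □

### 2.2 Directions of order three

Let $T_h=LBL^T$, where $B$ is block diagonal with blocks of order one or two, and $L$ is nonsingular and block lower triangular for the same partition. Let $z$ vanish outside one block, whose first index is $k$, and set $y=L^{-T}z$. Then $y_i=0$ for $i>k+1$, and the entries of $T_hy=LBz$ vanish for $i<k$. Hence $V_hy$ has order at most three. The direction of [7, Theorem 3.2] has this form, whichever steps are planar.

**Proposition 2.3** *Let $0<\epsilon\le1/2$, $b=e_1$, $h=4$ and*

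$$A_\epsilon=\begin{pmatrix}\epsilon^2&\epsilon&&\\ \epsilon&\epsilon^2&1&\\ &1&\epsilon^2&\epsilon\\ &&\epsilon&\epsilon^2\end{pmatrix}.$$

*Then there is no breakdown, $\|A_\epsilon\|\le2$, and $A_\epsilon$ has exactly one negative eigenvalue, which is at most $-3/4$. Every direction of order at most three has $\rho(d)\ge-5\epsilon$. In particular, $c_3=0$.*

*Proof* Here $V_4=I$. The leading principal minors are

$$\epsilon^2,\qquad \epsilon^4-\epsilon^2,\qquad \epsilon^6-\epsilon^4-\epsilon^2,\qquad \epsilon^8-2\epsilon^6 .$$

Their signs are $+,-,-,-$, so there is no breakdown and exactly one eigenvalue is negative. Also $\rho(e_2-e_3)=\epsilon^2-1$ and $\|A_\epsilon\|\le1+\epsilon+\epsilon^2$.

If a unit vector $y$ has order at most three, some entry of $A_\epsilon y$ vanishes. The four possibilities give, respectively, $|y_2|\le\epsilon$, $|y_3|\le2\epsilon$, $|y_2|\le2\epsilon$ and $|y_3|\le\epsilon$. Therefore

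$$y^TA_\epsilon y\ge-2|y_2y_3|-2\epsilon(|y_1y_2|+|y_3y_4|)\ge-5\epsilon .$$

This gives $c_3\le0$. On the other hand, $c_3\ge0$ by Lemma 2.2, since a negative pivot gives a direction $p_k$ of order two with negative curvature. □

Consequently, along Hessians $A_\epsilon$ with $\epsilon\to0$ and gradients parallel to $e_1$, no bounded negative curvature directions of order three satisfy (1.1). Combining several negative eigenvectors of $B$ does not help, since there is only one. This does not contradict (1.2), because $\kappa(L)$ is unbounded along the family. Note also that $A_\epsilon$ approaches singularity, whereas [7, Proposition 2.2] assumes a lower bound on the moduli of the eigenvalues.

### 2.3 A representation by means of the model values

From now on we assume that there is no breakdown, except in statements on $c_m$. We use the scalars

$$w_i=\frac1{\|r_i\|^2},\quad \delta_i=a_i\|r_i\|^2\quad(i\le h),\qquad t_i=2\varphi(s_i)\quad(i\le h+1).$$

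For $u\in\mathbb R^h$ we put $u_{h+1}=0$ and define

$$d(u)=\sum_{i=1}^hw_iu_ir_i,\qquad g_i=\frac{u_i-u_{i+1}}{\delta_i}\quad(1\le i\le h),\qquad g_0=g_{h+1}=0 .$$

The following identities are standard consequences of [10].

**Proposition 2.4** *We have $t_i-t_{i+1}=\delta_i$. The vector $d=d(u)$ satisfies $b^Td=u_1$ and*

$$\|d\|^2=N(u):=\sum_{i=1}^hw_iu_i^2,\qquad d^TAd=E(u):=\sum_{i=1}^h\frac{(u_i-u_{i+1})^2}{\delta_i}. \tag{2.3}$$

*Its coefficients in (2.2) are $\gamma_i=g_{i-1}-g_i$. Conversely, any numbers $w_i>0$, $\delta_i\ne0$ arise from some $A$ and $b$ with $n=h$.*

*Proof* By (2.1), $s_{i+1}-s_i=\delta_i\sum_{l\le i}w_lr_l$. Since $r_i\perp s_i$, we have $t_i=-b^Ts_i$. Orthogonality of the residuals now gives the formulae for $t_i-t_{i+1}$, $b^Td$ and $\|d\|^2$.

Summation by parts gives $d=\sum g_i(s_{i+1}-s_i)$, and hence the $\gamma_i$. The steps are conjugate and $(s_{i+1}-s_i)^TA(s_{i+1}-s_i)=\delta_i$. Thus $d^TAd=\sum\delta_ig_i^2=E(u)$.

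For the converse, define $A$ by $y^TAy=E(u)$, where $y_i=\sqrt{w_i}\,u_i$. Put $r_i=e_i/\sqrt{w_i}$, $r_{h+1}=0$ and $b=r_1$. Then $A$ is irreducible and tridiagonal, with nonsingular leading submatrices, and $A\big(\delta_i\sum_{l\le i}w_lr_l\big)=r_i-r_{i+1}$. So the $r_i$ are the CG residuals, and the given scalars are recovered. □

Observe that $g_i$ is the slope of the segment joining $(t_i,u_i)$ to $(t_{i+1},u_{i+1})$. Hence the order of $d(u)$ is the number of *corners*, that is, of indices $i$ with $g_{i-1}\neq g_i$.

Let $k_1<\dots<k_\nu$ be the steps with a negative pivot. We have $\nu\ge1$, because $\mu>0$. Put $\eta_j=-\delta_{k_j}>0$, $k_0=0$ and $k_{\nu+1}=h+1$. We call the sets

$$D_j=\{k_j+1,\dots,k_{j+1}\},\qquad j=0,\dots,\nu,$$

the *phases*. The values $t_i$ decrease within each phase, and rise by $\eta_j$ at step $k_j$.

Let $N_j$ be the part of $N$ with indices in $D_j$. Let $E_j\ge0$ be the part of $E$ with $i,i+1\in D_j$. Setting $\hat u_i=(-1)^ju_i$ for $i\in D_j$, we have

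$$E(u)=\sum_{j=0}^\nu E_j(\hat u)-\sum_{j=1}^\nu\frac{(\hat u_{k_j}+\hat u_{k_j+1})^2}{\eta_j}. \tag{2.4}$$

## 3 Localization of the negative curvature

In this section we show that a few consecutive phases contain most of the negative curvature, however long they are. We first eliminate the variables inside the phases, as in the Birman–Schwinger principle [18]. Then we average over shifted cutoffs, as in IMS localization [3].

For $\lambda>0$, define the quadratic form in $(x,y)\in\mathbb R^2$

$$G_j(\lambda;x,y)=\max_u\big\{2xu_{k_j+1}+2yu_{k_{j+1}}-E_j(u)-\lambda N_j(u)\big\},$$

and let $2\zeta_j(\lambda)$ be its coefficient of $xy$. Put $W_j=\sum_{i\in D_j}w_i$ for $j<\nu$, and $W_\nu=\infty$.

**Lemma 3.1** *For $0\le j\le\nu$ and $0<\lambda'<\lambda$:*

(i) $0\le\zeta_j(\lambda)\le1/(\lambda W_j)$;

(ii) $G_j(\lambda';x,y)-G_j(\lambda;x,y)\ge(1/\lambda'-1/\lambda)(x+y)^2/W_j$.

*Proof* Since $u_{h+1}=0$, the form $G_\nu$ does not depend on $y$. It is nonincreasing in $\lambda$, which settles the case $j=\nu$.

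Let $j<\nu$, and let $u$ be the maximizer for $(x,y)=(1,0)$. Then $\zeta_j(\lambda)$ is the last entry of $u$ in $D_j$. The optimality conditions give $\lambda\sum_{D_j}w_iu_i=1$ and

$$\frac{u_{i-1}-u_i}{\delta_{i-1}}=\lambda\sum_{l\in D_j,\ l\ge i}w_lu_l\qquad(i-1,\,i\in D_j).$$

By backward induction, all entries have the sign of the last one and are at least as large in modulus. Hence $\zeta_j>0$ and $\lambda W_j\zeta_j\le1$.

For (ii), diagonalize $E_j$ in an $N_j$-orthonormal basis $\psi^1,\psi^2,\dots$, with eigenvalues $\omega_l\ge0$. Then

$$G_j(\lambda;x,y)=\sum_l\frac{(x\psi^l_{k_j+1}+y\psi^l_{k_{j+1}})^2}{\omega_l+\lambda}.$$

Every term is nonincreasing in $\lambda$. The constant eigenvector has eigenvalue zero and contributes $(x+y)^2/(\lambda W_j)$. □

For $z\in\mathbb R^\nu$, with $z_0=z_{\nu+1}=0$, consider

$$\mathcal L_\lambda(\hat u,z)=\sum_{j=1}^\nu\eta_jz_j^2+\sum_{j=0}^\nu\big[E_j(\hat u)+\lambda N_j(\hat u)-2z_j\hat u_{k_j+1}-2z_{j+1}\hat u_{k_{j+1}}\big].$$

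By (2.4) and the definition of $G_j$,

$$\min_z\mathcal L_\lambda=E(u)+\lambda N(u),\qquad\min_{\hat u}\mathcal L_\lambda=K_\lambda(z):=\sum_{j=1}^\nu\eta_jz_j^2-\sum_{j=0}^\nu G_j(\lambda;z_j,z_{j+1}). \tag{3.1}$$

Thus $K_\lambda$ is positive semidefinite if and only if $\lambda\ge\mu$. Moreover, for $0<\lambda'<\lambda$, Lemma 3.1 gives

$$K_\lambda(z)-K_{\lambda'}(z)\ge\Big(\frac1{\lambda'}-\frac1\lambda\Big)\sum_{j=0}^\nu\frac{(z_j+z_{j+1})^2}{W_j}. \tag{3.2}$$

**Theorem 3.2** *Suppose that there is no breakdown and $\mu>0$. For every integer $\ell\ge2$, the span of the residuals $r_i$, $i\le h$, of at most $\ell$ suitable consecutive phases contains a direction with*

$$\rho(d)\le-\mu\cos^2\frac{\pi}{2\ell}.$$

*This constant is best possible for every $\ell$. Furthermore, for some $j\in\{1,\dots,\nu\}$,*

$$\eta_j\le G_{j-1}(\mu/2;0,1)+G_j(\mu/2;1,0). \tag{3.3}$$

*Proof* By continuity in $\lambda$, the semidefinite form $K_\mu$ is singular. Its off-diagonal entries $-\zeta_j(\mu)$ are nonpositive. Taking moduli in a null vector, we obtain $z\ge0$, $z\ne0$, with $K_\mu(z)=0$.

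Put $\xi=\cos(\pi/\ell)$. Let $\chi_j=\sqrt{2/\ell}\,\sin(j\pi/\ell)$ for $1\le j\le\ell-1$, and $\chi_j=0$ for all other integers $j$. Then $\sum\chi_j^2=1$ and $\sum\chi_j\chi_{j+1}=\xi$. For $i\in\mathbb Z$ define $z^{(i)}_j=\chi_{j-i}z_j$, and let $Z=\sum_jz_jz_{j+1}/W_j$. By Lemma 3.1(i),

$$\sum_iK_\mu(z^{(i)})=K_\mu(z)+2(1-\xi)\sum_j\zeta_j(\mu)z_jz_{j+1}\le\frac{2(1-\xi)}\mu Z .$$

On the other hand,

$$\sum_i\sum_j\frac{(z^{(i)}_j+z^{(i)}_{j+1})^2}{W_j}=\sum_j\frac{z_j^2+z_{j+1}^2+2\xi z_jz_{j+1}}{W_j}\ge2(1+\xi)Z .$$

Take $\lambda=\mu(1+\xi)/2=\mu\cos^2(\pi/2\ell)$, so that $(1/\lambda-1/\mu)(1+\xi)=(1-\xi)/\mu$. Then (3.2) gives $\sum_iK_\lambda(z^{(i)})\le0$. Hence $K_\lambda(z^{(i)})\le0$ for some $i$ with $z^{(i)}\neq0$.

The minimizer $\hat u$ of $\mathcal L_\lambda(\cdot,z^{(i)})$ vanishes outside the phases with indices $i,\dots,i+\ell-1$. It is nonzero, because $\mathcal L_\lambda(0,z^{(i)})>0$. By (3.1), $E(u)+\lambda N(u)\le0$, which is the claimed bound. For $\ell=2$, the vector $z^{(i)}$ has a single nonzero entry, and $K_{\mu/2}(z^{(i)})\le0$ is (3.3). Sharpness follows from the next example. □

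**Example 3.3** Let $h=3\nu$ and $R\ge1$. Repeat $\nu$ times the patterns

$$w=(R^{-3},\,1,\,R^{-3}),\qquad\delta=(R,\,R,\,-(2R+1)).$$

For $j<\nu$, let $x_j$ be the middle entry of $u$ in $D_j$. By the Cauchy–Schwarz inequality, the three steps between $x_{j-1}$ and $x_j$ contribute at least $-(x_{j-1}-x_j)^2$ to $E$. Equality holds when their three slopes agree. If $u$ vanishes on a phase adjacent to $D_j$, the steps leading from $x_j$ to that phase contribute at least $-x_j^2/(R+1)$.

The Laplacian of a path with $\ell$ vertices has largest eigenvalue $4\cos^2(\pi/2\ell)$. Hence every $u$ supported on at most $\ell$ consecutive phases satisfies

$$E(u)\ge-\big(4\cos^2(\pi/2\ell)+2/R\big)N(u).$$

Now take $x_j=(-1)^j$, with equal slopes between consecutive middle entries, and with $u_1=x_0$, $u_h=x_{\nu-1}$. Then $E(u)\le-4(\nu-1)$ and $N(u)=\nu(1+O(1/R))$. So $\liminf\mu\ge4$ as $\nu,R\to\infty$.

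## 4 Construction of negative curvature directions

### 4.1 Directions of order six and four

Fix $j\in\{1,\dots,\nu\}$ and two levels $\alpha\ge\beta$. If $j=\nu$, we also require $\beta\ge t_{h+1}$. We call such a triple $(j,\alpha,\beta)$ *admissible*, and we associate with it the vector

$$u_i=\begin{cases}(\alpha-t_i)_+,&i\in D_{j-1},\\ -(t_i-\beta)_+,&i\in D_j,\\ 0,&\text{otherwise.}\end{cases} \tag{4.1}$$

We write $t(D)=\{t_i:i\in D\}$.

**Lemma 4.1** *For an admissible triple, the vector (4.1) satisfies*

$$E(u)\le-(\alpha-\beta)-\tfrac12\,\mathrm{dist}(\alpha,t(D_{j-1}))-\tfrac12\,\mathrm{dist}(\beta,t(D_j)). \tag{4.2}$$

*The order of $d(u)$ is at most six. It is at most four if $\alpha=\beta$, and also if $\alpha\in t(D_{j-1})$ and $\beta\in t(D_j)$.*

*Proof* Put $k=k_j$. We claim that the steps before $k$ contribute to $E(u)$ at most

$$2u_k-(\alpha-t_k)-\tfrac12\,\mathrm{dist}(\alpha,t(D_{j-1})). \tag{4.3}$$

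If $\alpha\le t_k$, they contribute zero, and (4.3) equals $(t_k-\alpha)/2\ge0$.

Otherwise, let $i$ be the first index of $D_{j-1}$ with $t_i<\alpha$. Steps $i,\dots,k-1$ have slope $-1$ and contribute $t_i-t_k=u_k-u_i$. If $i$ is the first index of the phase, step $i-1$ is absent or has a negative pivot, and the distance in (4.3) is $u_i$. If not, put $v=t_{i-1}-\alpha\ge0$. Then the distance is $\min\{u_i,v\}$, and step $i-1$ contributes

$$\frac{u_i^2}{u_i+v}\le u_i-\tfrac12\min\{u_i,v\}.$$

Since $u_k=\alpha-t_k$, the claim follows in both cases.

Symmetrically, the steps after $k$ contribute at most

$$2|u_{k+1}|-(t_{k+1}-\beta)-\tfrac12\,\mathrm{dist}(\beta,t(D_j)).$$

Step $k$ contributes $-(u_k+|u_{k+1}|)^2/\eta_j\le\eta_j-2(u_k+|u_{k+1}|)$. Adding the three bounds and using $\eta_j=t_{k+1}-t_k$, we obtain (4.2).

If $u\ne0$, its support is an interval $\{i,\dots,i'\}$. The slopes inside it equal $-1$, except possibly $g_k$. So corners can occur only at $i-1,i,k,k+1,i',i'+1$. If $\alpha=\beta$, all slopes inside the support equal $-1$, and only $i-1,i,i',i'+1$ remain. If $\alpha=t_l$ and $\beta=t_{l'}$, with $l\in D_{j-1}$ and $l'\in D_j$, corners can occur only at $l,k,k+1,l'$. □

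In the last case the direction is simply

$$d=s_l-s_{l'}+\frac{2\big(\varphi(s_l)-\varphi(s_{l'})\big)}{\|r_k\|^2}\,p_k .$$

It is a multiple of the conjugate direction with negative curvature, corrected by a difference of two iterates.

The next lemma is in the spirit of the classical estimates for the Weyl function of a string [11]. We cannot afford to lose a constant factor in $G_j$, because $\eta_j$ is subtracted from it in (3.1).

**Lemma 4.2** *For $i\in D_j$ put $x_i=t_{k_j+1}-t_i\ge0$. With sums over $i\in D_j$, $i\le h$, let*

$$P(a)=\sum w_i(a-x_i)_+,\qquad S(a)=\sum w_i(a-x_i)_+^2 .$$

*Given $\sigma>0$, let $a$ solve $\sigma P(a)=1$. If $j=\nu$ and there is no solution $a\le x_{h+1}$, take $a=x_{h+1}$ instead. Then, for every $\lambda>0$,*

$$G_j(\lambda;1,0)\le a-\sigma\Big(1-\frac\sigma\lambda\Big)S(a).$$

*For $j<\nu$, the same bound holds for $G_j(\lambda;0,1)$, with $x_i=t_i-t_{k_{j+1}}$.*

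*Proof* Put $\pi_i=\sigma w_i(a-x_i)_+$ for $i\le h$. If $j=\nu$, choose $\pi_{h+1}\ge0$ so that the $\pi_i$ sum to one; it is positive only when $a=x_{h+1}$. Let $\Pi_i=\sum_{l\in D_j,\,l>i}\pi_l\in[0,1]$. For every $u$,

$$u_{k_j+1}=\sum_{i,i+1\in D_j}\Pi_i(u_i-u_{i+1})+\sum_{i\in D_j}\pi_iu_i .$$

Completing the square in each term, and recalling that $u_{h+1}=0$, we get

$$2u_{k_j+1}-E_j(u)-\lambda N_j(u)\le\sum\delta_i\Pi_i^2+\sum_{i\le h}\frac{\pi_i^2}{\lambda w_i}.$$

The last sum equals $\sigma^2S(a)/\lambda$. The first is at most $\sum\delta_i\Pi_i=\sum\pi_ix_i=a-\sigma S(a)$. Reversing the order of the indices gives the final statement. □

We can now prove the analogue of Muckenhoupt's criterion for pivots of both signs. Define

$$M=\sup\ \frac{\alpha-\beta}{\displaystyle\sum_{i\in D_{j-1}}w_i(\alpha-t_i)_+^2+\sum_{i\in D_j,\ i\le h}w_i(t_i-\beta)_+^2},$$

where the supremum is over admissible triples with $\alpha>\beta$. The denominator is $N(u)$ for the vector (4.1). It is positive, since $E(u)<0$ by (4.2).

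**Theorem 4.3** *Suppose that there is no breakdown and $\mu>0$. Then*

$$M\le\mu\le8M,$$

*and both constants are best possible. More precisely, some admissible triple satisfies*

$$\alpha-\beta\ge\frac\mu8N(u)>0. \tag{4.4}$$

*Proof* By (4.2), $-\mu N(u)\le E(u)\le-(\alpha-\beta)$. Hence $M\le\mu$.

Take $j$ as in (3.3) and put $k=k_j$. Apply Lemma 4.2, with $\lambda=\mu/2$ and $\sigma=\mu/4$, to $G_{j-1}(\lambda;0,1)$ and to $G_j(\lambda;1,0)$. Let $a>0$ and $a'\ge0$ be the resulting numbers. Set $\alpha=t_k+a$ and $\beta=t_{k+1}-a'$, and define $u$ by (4.1). Then $u\neq0$, and $\beta\ge t_{h+1}$ if $j=\nu$. From (3.3),

$$t_{k+1}-t_k=\eta_j\le a+a'-\frac\mu8N(u),$$

which is (4.4).

For the sharpness of 8, consider Example 3.3. For $j<\nu$, the value of $t$ at the middle index of $D_j$ exceeds the one for $D_{j-1}$ by 1. The two middle entries alone give

$$N(u)\ge\tfrac12(\alpha-\beta+1)^2\ge2(\alpha-\beta).$$

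For $j=\nu$, admissibility gives $N(u)\ge(\alpha-\beta+R+1)^2\ge2(\alpha-\beta)$. Thus $M\le1/2$, while $\liminf\mu\ge4$.

For the other constant, take $h=2$, $\delta=(1,\epsilon-1)$ with $0<\epsilon<1$, and $w_2=1$. The levels $\alpha=t_1$, $\beta=t_3$ give $M\ge\epsilon$, while $\mu\to\epsilon/(1-\epsilon)$ as $w_1\to\infty$. Now let $\epsilon\to0$. □

**Theorem 4.4** *We have $c_6\ge1/8$ and $c_4\ge1/72$. When there is no breakdown, both bounds are achieved by directions $d(u)$ with $u$ of the form (4.1).*

*Proof* By Lemma 2.2, we may assume that there is no breakdown. The first bound follows from (4.4) and Lemma 4.1.

For the second, take the triple in (4.4) and write $\alpha-\beta=9\varepsilon$. Any levels $\alpha'\ge\beta'$ in $[\beta,\alpha]$ are admissible, and their vector $u'$ satisfies $N(u')\le N(u)$. We distinguish two cases.

1. The set $t(D_{j-1})$ meets $[\alpha-4\varepsilon,\alpha]$, and $t(D_j)$ meets $[\beta,\beta+4\varepsilon]$. Choose $\alpha'$ and $\beta'$ in these intersections. Then $\alpha'-\beta'\ge\varepsilon$.
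2. One of the two intervals misses the corresponding set. Let $\alpha'=\beta'$ be its midpoint. Then one of the distances in (4.2) is at least $2\varepsilon$.

In both cases, Lemma 4.1 shows that $d(u')$ has order at most four and that $E(u')\le-\varepsilon$. Hence $\rho(d(u'))\le-\varepsilon/N(u)\le-\mu/72$. □

Suppose that, at each outer iteration with $\lambda^{\min}(A)<0$, we have $\lambda^{\min}(T_h)\le c\,\lambda^{\min}(A)$ for a fixed $c>0$. This holds with $c=1$ when $h=n$, the case analysed in [7]. Then the normalized directions of Theorem 4.4 satisfy (1.1), with no assumption on the size of the pivots or on the conditioning of the Hessians.

### 4.2 Directions of higher order

We now determine the rate at which $c_m$ tends to one. Within a phase, the modulus of a leftmost Ritz vector is a convex function of the model values. We approximate it by supporting lines.

**Lemma 4.5** *Let $U$ be the space of vectors $u$ supported on at most $\ell$ given consecutive phases. Suppose that the minimum of $E/N$ on $U\setminus\{0\}$ is $-\lambda<0$. Then, for every integer $J\ge28$, there is a direction of order at most $\ell(4J+2)+2$ with*

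$$\rho(d)\le-\Big(1-\frac{18\pi^2}{J^2}\Big)\lambda .$$

*Proof* Let $u\in U$ be a minimizer. By (2.4) we may assume $\hat u\ge0$. For each index $i\le h$ of the given phases, stationarity reads

$$g_{i-1}-g_i=\lambda w_iu_i . \tag{4.5}$$

*Step 1: the approximation.* Fix one of these phases, $D_j=\{i_0,\dots,i_1\}\ne\{h+1\}$. After a change of sign, $u\ge0$ on $D_j$ and $u\le0$ on the adjacent phases. The steps entering and leaving $D_j$ are absent or have negative pivots, so $g_{i_0-1}\ge0\ge g_{i_1}$. By (4.5),

$$g_{i_0-1}\ge g_{i_0}\ge\dots\ge g_{i_1}.$$

If $i_1=h+1$, the last inequality holds because $g_h=u_h/\delta_h\ge0$. Therefore the piecewise linear interpolant $F$ of the points $(t_i,u_i)$, $i\in D_j$, is convex and nonnegative.

For $\sigma\in[g_i,g_{i-1}]$, the line $\Lambda_\sigma$ of slope $\sigma$ through $(t_i,u_i)$ supports $F$. We write $\tau(\sigma)=t_i$ for its contact point, which is unique except for finitely many $\sigma$. By (4.5),

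$$\lambda N_j(u)=\int_{g_{i_1}}^{g_{i_0-1}}F(\tau(\sigma))\,d\sigma . \tag{4.6}$$

Let $\tilde F$ be the maximum of the lines with slopes

$$\sigma=\Gamma\sin^3\frac{l\pi}{2J},\qquad l=0,\dots,J,\qquad\Gamma\in\{g_{i_0-1},\,g_{i_1}\}.$$

Since $\Lambda_0=\min F\ge0$, we have $0\le\tilde F\le F$. Put $\tilde u_i=\tilde F(t_i)$ and $e=F-\tilde F$. In particular, $\tilde u_{h+1}=0$ if $j=\nu$. By the Cauchy–Schwarz inequality and (4.5), with $0/0=0$,

$$E_j(u-\tilde u)\le\int(e')^2dt,\qquad\lambda N_j(u-\tilde u)=\int\frac{e^2}{F}(\tau(\sigma))\,d\sigma . \tag{4.7}$$

*Step 2: the error on one phase.* We estimate the parts of (4.7) with positive slopes. Negative slopes are treated by reflection, and $e=0$ where $F$ is minimal.

If $g_{i_0-1}=0$ there is nothing to prove. Otherwise, by homogeneity, assume $g_{i_0-1}=1$. Choose $\tau(1)=t_{i_0}$, and put

$$\Omega=\int_0^1F(\tau(\sigma))\,d\sigma,\qquad\varepsilon=\Big(\frac{3\pi}{2J}\Big)^2 .$$

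Let $\sigma'<\sigma''$ be consecutive grid slopes in $[0,1]$, with contact points $\tau'\le\tau''$. The mean value theorem and the inequality $\cos^2\le1-\sin^3$ give

$$(\sigma''-\sigma')^2\le\varepsilon\,(\sigma'')^{4/3}(1-\sigma'). \tag{4.8}$$

On $[\tau',\tau'']$ we have $\sigma'\le F'\le\sigma''$ and $\tilde F=\max\{\Lambda_{\sigma'},\Lambda_{\sigma''}\}$. So, for $t$ in this interval,

$$e(t)\le\int_{\tau'}^t(F'-\sigma')\le\Big(1-\frac{\sigma'}{\sigma''}\Big)F(t).$$

By (4.8), $(e/F)^2\le\varepsilon\sigma^{-2/3}$ at $\tau(\sigma)$, for $\sigma'<\sigma<\sigma''$. The function $F(\tau(\sigma))$ is nondecreasing on $(0,1)$, so Chebyshev's integral inequality yields

$$\int_0^1\frac{e^2}F(\tau(\sigma))\,d\sigma\le\varepsilon\,\Omega\int_0^1\sigma^{-2/3}d\sigma=3\varepsilon\Omega . \tag{4.9}$$

Next, let the two lines cross at $c\in[\tau',\tau'']$, and let $\sigma^*\in[\sigma',\sigma'']$ be a subgradient of $F$ at $c$. Then

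$$e(c)=\int_{\tau'}^c(F'-\sigma')=\int_c^{\tau''}(\sigma''-F').$$

We have $F'\le\sigma^*$ to the left of $c$ and $F'\ge\sigma^*$ to the right. Splitting the integrals at $c$, we obtain

$$\int_{\tau'}^{\tau''}(e')^2\le(\sigma''-\sigma')\,e(c)\le\int_{\tau'}^{\tau''}(F'-\sigma')(\sigma''-F').$$

By (4.8), the last integrand is at most

$$\frac{(\sigma''-\sigma')^2}{\sigma''(1-\sigma')}F'(1-F')\le\varepsilon F'(1-F').$$

Summing over the grid and using Fubini's theorem,

$$\int_{\tau(0)}^{\tau(1)}(e')^2\le\varepsilon\int_{\tau(0)}^{\tau(1)}F'(1-F')=\varepsilon\int_0^1\big[F(\tau(\sigma))-\min F\big]d\sigma\le\varepsilon\Omega . \tag{4.10}$$

Adding the parts with positive and negative slopes, (4.6), (4.7), (4.9) and (4.10) give

$$E_j(u-\tilde u)\le\varepsilon\lambda N_j(u),\qquad N_j(u-\tilde u)\le3\varepsilon N_j(u).$$

*Step 3: conclusion.* Restoring the signs on all phases, we obtain $\tilde u\in U$. The form $Q=E+\lambda N$ is positive semidefinite on $U$, with $u$ in its kernel. Negative pivots contribute nonpositive terms to $E$, so

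$$Q(\tilde u)=Q(u-\tilde u)\le4\varepsilon\lambda N(u).$$

For $J\ge28$ we have $N(\tilde u)\ge(1-\sqrt{3\varepsilon})^2N(u)\ge N(u)/2$. Hence $\rho(d(\tilde u))\le-(1-8\varepsilon)\lambda$, as claimed.

On each phase, $\tilde F$ has at most $2J$ breakpoints. An interior index $i$ is a corner only if $(t_{i+1},t_{i-1})$ contains a breakpoint, so there are at most $4J$ interior corners. Adding the two ends of each phase, and the two indices adjacent to the union of the phases, gives the bound on the order. □

**Theorem 4.6** *For every $m\ge4$,*

$$1-\frac{450}m\le c_m\le1-\frac1{5m}.$$

*Proof* For the lower bound, we may assume that $m>450$ and that there is no breakdown. Take $\ell=\lfloor\sqrt{m/58}\rfloor\ge2$ and $J=14\ell$. Theorem 3.2 and Lemma 4.5 give a direction of order at most $56\ell^2+2\ell+2\le m$. Its relative loss is at most

$$\frac{\pi^2}{4\ell^2}+\frac{18\pi^2}{196\,\ell^2}\le\frac{3.4}{\ell^2}\le\frac{450}m,$$

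where we used $\ell\ge\frac23\sqrt{m/58}$.

For the upper bound, let $C=\mathrm{tridiag}(-1,2,-1)\in\mathbb R^{n\times n}$, $A=C-I/m$, $b=e_1$ and $h=n$. Then $\mu\to1/m$ as $n\to\infty$. Let $d$ be a unit vector of order at most $m$. Since $v_i=\pm e_i$, the vector $Ad$ has at most $m$ nonzero entries.

Write $d^TCd=x/m$, so that $\rho(d)=-(1-x)/m$. With $d_0=d_{n+1}=0$, we have

$$\max_id_i^2\le\frac12\sum_{i=0}^n|d_{i+1}^2-d_i^2|\le\sqrt{\frac xm},\qquad\|Ad\|^2\le\frac{4x}m+\frac1{m^2}.$$

The Cauchy–Schwarz inequality on the support of $Ad$ gives $(d^TAd)^2\le m\,(\max_id_i^2)\,\|Ad\|^2$. Hence

$$(1-x)^2\le\sqrt{mx}\,(1+4mx).$$

If $mx\le1/5$, the left side exceeds $0.9$ and the right side is below $0.81$, a contradiction. So $x>1/(5m)$, and it remains to let $n\to\infty$. □

## 5 An application to the trust region subproblem

For $\Delta>0$, let

$$\varphi^*=\min\{\varphi(s):s\in\mathcal K_h,\ \|s\|\le\Delta\}.$$

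This is the value reached after $h$ steps by the Lanczos trust region method [8].

The Steihaug–Toint step $s^{ST}$ [20, 21] follows the polygon $s_1,s_2,\dots,s_{k_1}$, and then the ray along $p_{k_1}$, until it meets the boundary. For positive definite $A$, Yuan [22] proved that truncated CG attains half of the optimal decrease. For indefinite $A$ no such bound holds. This can be seen from Proposition 2.3, by scaling $b$ to zero and then letting $\epsilon\to0$. We show that one negative curvature direction makes up the difference.

**Theorem 5.1** *Suppose that there is no breakdown and $\mu>0$. Then*

$$-\varphi^*\le-2\varphi(s^{ST})+\tfrac12\mu\Delta^2 . \tag{5.1}$$

*Consequently, if $\|d\|=1$, $b^Td\ge0$ and $\rho(d)\le-c\mu$ with $c>0$, then*

$$\min\{\varphi(s^{ST}),\varphi(\Delta d)\}\le\frac c{2c+1}\,\varphi^* .$$

*Proof* For $i\in D_0$ put $x_i=t_1-t_i$. Given $a\ge0$, let $u^a_i=(a-x_i)_+$ on $D_0$ and $u_i^a=0$ elsewhere. By Proposition 2.4, $d(u^a)$ traces the Steihaug–Toint path. Thus $s^{ST}=d(u^a)$, where $a$ is determined by $N(u^a)=\Delta^2$. Since $u^a_1=a$ and $E(u^a)\le a$, we have $-\varphi(s^{ST})\ge a/2$.

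Put $\sigma=1/\sum w_iu_i^a$. Then $\sigma\Delta^2\le a$, because $u_i^a\le a$. Moreover, Lemma 4.2 gives $G_0(\sigma;1,0)\le a$.

Let $\lambda=\mu+\sigma$. Since $K_\mu\ge0$, inequality (3.2) gives $K_\lambda(z)\ge\sigma z_1^2/(\mu\lambda W_0)$. We maximize $2\hat u_1-\mathcal L_\lambda(\hat u,z)$ in the two possible orders and use both parts of Lemma 3.1:

$$\begin{aligned}\max_u\{2u_1-E(u)-\lambda N(u)\}&=G_0(\lambda;1,0)+\max_z\{2\zeta_0(\lambda)z_1-K_\lambda(z)\}\\&\le G_0(\lambda;1,0)+\frac{\mu}{\sigma\lambda W_0}\\&=G_0(\lambda;1,0)+\Big(\frac1\sigma-\frac1\lambda\Big)\frac1{W_0}\le G_0(\sigma;1,0)\le a .\end{aligned}$$

Hence every $s\in\mathcal K_h$ with $\|s\|\le\Delta$ satisfies

$$-2\varphi(s)\le a+\lambda\Delta^2\le2a+\mu\Delta^2,$$

which gives (5.1). The last assertion follows from $-\varphi(\Delta d)\ge c\mu\Delta^2/2$. □

In particular, the better of $s^{ST}$ and the step along the leftmost Ritz vector attains one third of the optimal decrease on $\mathcal K_h$. With the direction of order six from Theorem 4.4, it attains one tenth.

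## 6 Conclusions

We have shown that four CG iterates are necessary and sufficient to guarantee a fixed fraction of a negative leftmost Ritz value. With $m$ iterates, the worst case relative loss is of order $1/m$. No shift is required, and the constants do not depend on the dimension or on the conditioning.

The indices and coefficients of these directions depend only on the scalars $a_i$ and $\|r_i\|$. They are known only a posteriori, so we do not claim a one-pass method with bounded storage. By Theorem 3.2, a rerun can be avoided by keeping the residuals of the last two phases and the best direction found so far. This retains half of the negative curvature, and it is economical when the phases are short.

The constants in Theorems 3.2 and 4.3 are best possible, whereas $1/72$ and $450$ have not been optimized. The exact value of $c_4$, and the behaviour of these directions in finite precision, remain to be studied.
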